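\documentclass[twoside]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\medskip\par\noindent{\bf #1}\ \ }{\hfill $\Box$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Finv}{F_{\mathrm{inv}}}
\newcommand{\Finj}{F_{\mathrm{inj}}}

\begin{document}

\title{Koopman-based generalization bound without the product:\\ Optimal rates for full-rank weights}
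\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Koopman-based bound of Hashimoto et al.\ controls the Rademacher complexity of networks with full-rank weights by $\Lambda/\sqrt n$, where $\Lambda$ is a product of layerwise operator norms. We replace $\Lambda$ by $O((\log\Lambda)^{3/2})$ for every fixed non-affine, elementwise, bi-Lipschitz activation whose derivative has finite variation. This includes the smooth Leaky ReLU used in their work. Samples and biases remain unrestricted, and the final transformation may be learned in a Sobolev ball. We also prove matching lower bounds. In particular, smooth Leaky ReLU networks with orthogonal weights, width $d$, and depth $L\gtrsim\log d$ have worst-case complexity of order exactly $\min\{1,dL/\sqrt n\}$, while $\Lambda$ is at least exponential in $dL$. Without finite variation, the optimal dependence on the product of the condition numbers is its square root.
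\end{abstract}

\section{Introduction}
Many explanations of generalization in deep learning rely on weight matrices of small norm or nearly low rank~\citep{bartlett17,golowich18,arora18}. \citet{hashimoto24} treated the opposite regime by writing a network as a product of Koopman operators acting on a final transformation $g$. Let $g$ belong to the Sobolev space $H$ of order $s>d/2$ on $\R^d$, and let $\Finv(C,D)$ consist of the networks of width $d$ and depth $L$ with $\Vert W_j\Vert\le C$ and $|\det W_j|\ge D$. In this setting, their main theorem gives
\begin{equation}
\hat R_n(\bx,\Finv(C,D))\le\frac{B\Vert g\Vert_H}{\sqrt n}\,\Lambda,\qquad
\Lambda=\bigg(\frac{\max\{1,C^s\}}{\sqrt D}\bigg)^L\prod_{j=1}^{L-1}\Vert K_{\sigma_j}\Vert.\label{eq:old}
\end{equation}
Here, $\hat R_n$ is the empirical Rademacher complexity, $B^2$ is the diagonal value of the kernel of $H$, and $K_{\sigma_j}$ is the Koopman operator of the $j$th activation. The strength of \eqref{eq:old} is its uniformity: neither the samples nor the biases are bounded, and $g$ need not be Lipschitz. Its weakness is the size of $\Lambda$. We will see that, for any fixed non-affine elementwise bi-Lipschitz activation, $\Lambda$ is at least exponential in $dL$, even if all the weights are orthogonal.

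We keep the uniformity and remove the exponential growth. Let $P$ be the number of weights and biases, and let $\kappa$ be the product of the bounds on the condition numbers of the weights and activations. For injective weights and elementwise bi-Lipschitz activations whose derivatives have finite variation, we prove
\begin{equation}
\mbox{Rademacher complexity}\le O\bigg(B\Vert g\Vert_H\sqrt{\frac{P\log(\kappa P)}{n}}\bigg).\label{eq:new}
\end{equation}
The factor $P$ does not offset the gain. For a fixed non-affine activation, the right-hand side of \eqref{eq:new} is $O(B\Vert g\Vert_H(\log\Lambda)^{3/2}/\sqrt{Ln})$, with a constant that depends only on the activation.

The paper makes three contributions.
\begin{itemize}[nosep,leftmargin=*]
\item We prove \eqref{eq:new} for invertible and injective weights. It has no factor $\log n$ and no Sobolev trace constants (Subsection~\ref{subsec:log}).
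\item For all elementwise bi-Lipschitz activations, we prove a bound proportional to $\sqrt\kappa$ and polynomial in the width (Subsection~\ref{subsec:general}).
\item We show that \eqref{eq:new} is optimal up to a constant for deep networks, already with orthogonal weights, and that $\sqrt\kappa$ is necessary without finite variation. Thus, the logarithmic improvement of \eqref{eq:old} is impossible without an additional assumption on the activations (Section~\ref{sec:lower}).
\end{itemize}

\section{Related works}
\paragraph{Koopman-based bounds}
\citet{hashimoto25} moved the analysis of \citet{hashimoto24} to $L^2$ spaces. This admits nonsmooth activations and removes the powers of $\Vert W_j\Vert$. Their bound concerns a smoothed network, and its prefactor diverges as the smoothing is removed. Each Leaky ReLU layer of slope $a<1$ contributes $a^{-d/2}$. \citet{hashimoto26} extended the approach to physics-informed networks, and \citet{mohammadigohari25,mohammadigohari26} developed multitask versions. These bounds retain a product over the layers (see Table~\ref{tab:bounds}).

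\paragraph{Norm-based and parameter-counting bounds}
Norm-based bounds~\citep{bartlett17,golowich18,shamir26} scale with the size of the inputs and with a product of matrix norms. \citet{li18} and \citet{long20} placed such a product inside a logarithm by covering the parameter space. Their bounds are the closest in form to \eqref{eq:new}, and we use their type of layerwise perturbation estimate. They require bounded inputs, bounded parameters, and a fixed Lipschitz loss on the output, so they do not apply to the setting of \eqref{eq:old}. Our new steps are a reduction from arbitrary samples to bounded ones and a covering of the unbounded biases.

\paragraph{Combinatorial bounds}
Learning $g$ together with the hidden layers is a kernel learning problem. \citet{ying10} reduced such problems to a Rademacher chaos, treated mixtures of Gaussian kernels, and bounded the chaos by a pseudo-dimension. We start from the same reduction. For piecewise linear activations, the counting of \citet{bartlett19} leads by this route to the order $\sqrt{PL\log P/n}$, which is smaller than \eqref{eq:new} when $\log\kappa\gg L\log P$. See \citet{mucke26} for related bounds for kernel heads on ReLU features. For Pfaffian activations such as the smooth Leaky ReLU, the counting of \citet{karpinski97} leads to $d^3L^2/\sqrt n$. For well-conditioned weights and $L\gtrsim\log d$, we obtain the optimal order $dL/\sqrt n$ in both cases, and we need no algebraic structure.

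Our lower bounds adapt bit extraction~\citep{bartlett98,bartlett19} to invertible layers with orthogonal weights. To do so, we use additive coupling maps~\citep{dinh15} and reversible erasure of intermediate results~\citep{bennett73}. Increasing capacity through small oscillations of the activation is an idea of \citet{sontag92}.

\begin{table}[t]
\centering\small
\caption{Factors multiplying $n^{-1/2}$, omitting constants and the size of the final transformation or loss. The operators $K_{\sigma_j}$ act on $L^2$ in the second row.}\label{tab:bounds}
\begin{tabular}{c|c|c}
\hline
Work & Factor & Setting\\
\hline
\citet{hashimoto24} & $\Lambda$ & Any sample\\
\citet{hashimoto25} & $\prod_j\Vert K_{\sigma_j}\Vert/|\det W_j|^{1/2}$ & Smoothed network\\
\citet{long20} & $\sqrt{P\log(\mbox{Lipschitz bound})}$ & Bounded inputs\\
\hline
Theorem~\ref{thm:log} & $\sqrt{P\log(\kappa P)}$ & Any sample, finite variation\\
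Theorem~\ref{thm:sqrt} & $d^2L\sqrt\kappa$ & Any sample\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}
\subsection{Notation}
We write $\Vert\cdot\Vert$ for Euclidean and operator norms, $[m]=\{1,\ldots,m\}$, $t_+=\max\{t,0\}$, and $\hat h(\omega)=\int h(x)\e^{-\ii x\cdot\omega}\dd x$. The letter $c$ denotes a positive absolute constant, and $c_\sigma$ a positive constant depending only on $\sigma$. Their values may change from line to line. For $\bx=(x_1,\ldots,x_n)$ and independent uniform signs $\eps_i$, we set
\[
\hat R_n(\bx,F)=\frac1n\E\bigg[\sup_{f\in F}\operatorname{Re}\sum_{i=1}^n\eps_if(x_i)\bigg].
\]
Our upper bounds also hold with the modulus in place of the real part.

\subsection{Reproducing kernel Hilbert space and Koopman operator}
Let $s>d_L/2$. The Sobolev space $H$ of order $s$ on $\R^{d_L}$ has the norm and kernel given by
\[
\Vert h\Vert_H^2=\int\frac{|\hat h(\omega)|^2(1+\Vert\omega\Vert^2)^s}{(2\pi)^{2d_L}}\dd\omega,\qquad
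k(y)=\int\frac{\e^{\ii y\cdot\omega}}{(1+\Vert\omega\Vert^2)^{s}}\dd\omega.
\]
This normalization gives $h(y)=\langle h,k(\cdot-y)\rangle_H$. Put $B^2=k(0)$. The Koopman operator of a map $\Phi$ is $K_\Phi h=h\circ\Phi$. For a self-map of $\R^{d_L}$, we write $\Vert K_\Phi\Vert$ for its norm on $H$, which may be infinite.

\begin{example}\label{ex:g}
If $s=(d_L+1)/2$, then $k(y)=B^2\e^{-\Vert y\Vert}$. Hence, $g(y)=\e^{-\Vert y\Vert}$ satisfies $B\Vert g\Vert_H=1$ in every dimension.
\end{example}

\subsection{Problem setting}
Fix widths $d_0\le\cdots\le d_L$, numbers $0<\underline\eta_j\le\overline\eta_j$, and activations $\sigma_1,\ldots,\sigma_{L-1}$. Let $\G$ be the set of maps
\[
\Phi=b_L\circ W_L\circ\sigma_{L-1}\circ b_{L-1}\circ W_{L-1}\circ\cdots\circ\sigma_1\circ b_1\circ W_1,
\]
where the $b_j$ are arbitrary shifts and the singular values of $W_j\in\R^{d_j\times d_{j-1}}$ lie in $[\underline\eta_j,\overline\eta_j]$. We study
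\[
F_g=\{g\circ\Phi\mid\Phi\in\G\},\qquad F(M)=\bigcup_{\Vert g\Vert_H\le M}F_g.
\]

\begin{assumption}\label{as:bilip}
Each $\sigma_j$ acts elementwise by a scalar function, also denoted by $\sigma_j$, such that $\alpha_j|t-t'|\le|\sigma_j(t)-\sigma_j(t')|\le\beta_j|t-t'|$ for some $0<\alpha_j\le\beta_j$.
\end{assumption}
\begin{assumption}\label{as:var}
The distributional derivative $\sigma_j''$ is a finite signed measure with $|\sigma_j''|(\R)\le\tau\beta_j$ for each $j$.
\end{assumption}
Put $d=\max_jd_j$ and
\[
P=\sum_{j=1}^Ld_j(d_{j-1}+1),\qquad
\lambda=\prod_{j=1}^L\underline\eta_j\prod_{j=1}^{L-1}\alpha_j,\qquad
\kappa=\prod_{j=1}^L\frac{\overline\eta_j}{\underline\eta_j}\prod_{j=1}^{L-1}\frac{\beta_j}{\alpha_j}.
\]
Every $\Phi\in\G$ multiplies distances by a factor between $\lambda$ and $\kappa\lambda$.

\begin{example}\label{ex:act}
Every convex bi-Lipschitz function satisfies both assumptions with $\tau=1$. An example is the Leaky ReLU $\rho(t)=\max\{t,at\}$ with $0<a<1$. The experiments of \citet{hashimoto24} use the smooth Leaky ReLU $\sigma(t)=(3t+t\operatorname{erf}(t/4))/4$ of \citet{biswas22}. Its derivative tends to $1/2$ and $1$ at $\mp\infty$ and has just two local extrema, at $t=\pm4$. Evaluating them shows that we can take $\alpha_j=0.43$, $\beta_j=1.07$, and $\tau=1$. Moreover, $\sigma-\rho$ is bounded for $a=1/2$.
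\end{example}

\section{Upper bounds of Rademacher complexity}\label{sec:upper}
We first treat activations of finite variation and then drop Assumption~\ref{as:var}. The proofs are in Appendix~\ref{ap:proofs}.

\subsection{Bound for activations of finite variation}\label{subsec:log}
\begin{theorem}[First Main Theorem]\label{thm:log}
Under Assumptions~\ref{as:bilip} and \ref{as:var}, for every $s>d_L/2$, every $n$, and every $\bx\in(\R^{d_0})^n$,
\[
\hat R_n(\bx,F(M))\le cBM\sqrt{\frac{P\log(\kappa P(1+\tau))}{n}}.
\]
\end{theorem}

To explain the gain, consider the random element
\[
v_\Phi=\sum_{i=1}^n\eps_ik(\cdot-\Phi(x_i))\in H.
\]
The reproducing property gives
\begin{equation}
\hat R_n(\bx,F(M))\le\frac Mn\Big(\E\sup_{\Phi\in\G}\Vert v_\Phi\Vert_H^2\Big)^{1/2}.\label{eq:dual}
\end{equation}
In the setting of \eqref{eq:old}, we have $v_\Phi=K_\Phi^*v_{\mathrm{id}}$, and \eqref{eq:old} follows from $\Vert v_\Phi\Vert_H\le\Vert K_\Phi\Vert\Vert v_{\mathrm{id}}\Vert_H$. However, $\E\Vert v_\Phi\Vert_H^2=nB^2$ for each fixed $\Phi$, no matter how large $\Vert K_\Phi\Vert$ is. Only the supremum over $\Phi$ has a cost, and this cost can be computed locally.

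Call a nonincreasing function $N:(0,1]\to[1,\infty)$ a {\em local covering bound} for $(\G,\lambda)$ if the following holds. For all $x_0\in\R^{d_0}$, $R>0$, and $\delta\in(0,1]$, the set $\G$ has a partition into at most $N(\delta)$ parts such that any $\Phi,\Phi'$ in the same part satisfy
\begin{equation}
\sup_{\Vert x-x_0\Vert\le R}\big\Vert(\Phi(x)-\Phi(x_0))-(\Phi'(x)-\Phi'(x_0))\big\Vert\le\delta\lambda R.\label{eq:local}
\end{equation}

\begin{proposition}[Localization]\label{prop:local}
Let $\G$ be any nonempty set of maps $\R^{d_0}\to\R^{d_L}$ satisfying $\Vert\Phi(x)-\Phi(x')\Vert\ge\lambda\Vert x-x'\Vert$ with $\lambda>0$. Let $N$ be a local covering bound, and put $Q=2\pi d_0^{3/2}d_L$. Then, for every sample,
\[
\E\sup_{\Phi\in\G}\Vert v_\Phi\Vert_H^2\le cB^2nJ^2,\qquad
J=\sum_{l=0}^\infty2^{-l}\sqrt{\log(2N(2^{-l}/Q))}.
\]
\end{proposition}

For networks, we cover the weights and the translates of the activations. Although the biases range over a noncompact set, finite variation leaves only few distinguishable translates on an interval of any given length.

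\begin{lemma}\label{lem:cover}
Write $\theta=\delta/(2L\kappa)$. Under Assumption~\ref{as:bilip}, the network class $\G$ has a local covering bound with
\[
\log N(\delta)=P\log(5/\theta)+7Ld^{3/2}/\theta.
\]
If Assumption~\ref{as:var} also holds, it has one with
\[
\log N(\delta)=P\log(5/\theta)+P\log(1+2\tau\sqrt d/\theta).
\]
\end{lemma}

\paragraph{Comparison to existing bounds}
The Second Main Theorem of \citet{hashimoto24} concerns the class $\Finj(C,D)$, in which $g$ is fixed, $\Vert W_j\Vert\le C$, and $\det(W_j^*W_j)^{1/2}\ge D$. For constant width, this is $\Finv(C,D)$. We always assume that these classes are nonempty. The singular values of $W_j$ then lie in $[D/C^{d_{j-1}-1},C]$, so Theorem~\ref{thm:log} gives the following.

\begin{corollary}\label{cor:inj}
Under Assumptions~\ref{as:bilip} and \ref{as:var}, $\hat R_n(\bx,\Finj(C,D))$ is at most
\[
cB\Vert g\Vert_H\sqrt{\frac Pn}\bigg(\sum_{j=1}^L\log\frac{C^{d_{j-1}}}D+\sum_{j=1}^{L-1}\log\frac{\beta_j}{\alpha_j}+\log(P(1+\tau))\bigg)^{1/2}.
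\]
\end{corollary}

To express the improvement in terms of $\Lambda$ alone, we show that the activation factors in \eqref{eq:old} are large.

\begin{lemma}\label{lem:Ksigma}
Let $\sigma$ be a non-affine function satisfying Assumption~\ref{as:bilip}. For all $d\ge2$ and $s>d/2$, the norm of $K_\sigma$ on the Sobolev space of order $s$ on $\R^d$ is at least $\e^{c_\sigma d}$.
\end{lemma}

\begin{corollary}\label{cor:Lambda}
Let all the activations equal a non-affine $\sigma$ satisfying Assumptions~\ref{as:bilip} and \ref{as:var}. For all $d,L\ge2$, $s>d/2$, $C$, $D$, and $\bx$, with $\Lambda$ as in \eqref{eq:old},
\[
\hat R_n(\bx,\Finv(C,D))\le c_\sigma\frac{B\Vert g\Vert_H}{\sqrt n}\,\frac{(\log\Lambda)^{3/2}}{\sqrt L}.
\]
\end{corollary}

\begin{remark}
The Gaussian smoothing in \citet{hashimoto25} replaces $f$ by $\E_z[f(\cdot+z)]$. By Jensen's inequality, the complexity of the smoothed class is at most the average complexity on the shifted samples $(x_i+z)_i$. Thus, our upper bounds also hold for the smoothed version of $F(M)$, uniformly in the smoothing parameter.
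\end{remark}

\subsection{Bound for all elementwise bi-Lipschitz activations}\label{subsec:general}
\begin{theorem}[Second Main Theorem]\label{thm:sqrt}
Under Assumption~\ref{as:bilip} alone, for every $s>d_L/2$, every $n$, and every $\bx\in(\R^{d_0})^n$,
\[
\hat R_n(\bx,F(M))\le cBM\,d^2L\sqrt{\frac\kappa n}.
\]
\end{theorem}
If the singular values of $W_j$ range over $[1/r,1]$, the factor $|\det W_j|^{-1/2}$ can be as large as $r^{d/2}$. In Theorem~\ref{thm:sqrt}, the same layer contributes $r^{1/2}$. Likewise, an activation contributes $(\beta_j/\alpha_j)^{1/2}$ instead of a factor exponential in $d$.

\subsection{Combining with bounds for Koopman operator norms}
Since $F(M)$ contains every final transformation in a Sobolev ball, we can absorb the higher layers into $g$. Consider $\Finv(C,D)$, and suppose that only $\sigma_1,\ldots,\sigma_{l-1}$ satisfy our assumptions. The remaining activations may be any maps with bounded Koopman operators. \citet{hashimoto24} showed that $\Vert K_{W_j}\Vert\le\max\{1,C^s\}/\sqrt D$ and $\Vert K_{b_j}\Vert=1$. Hence, Theorems~\ref{thm:log} and \ref{thm:sqrt} apply to the first $l$ layers with
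\[
M=\Vert g\Vert_H\bigg(\frac{\max\{1,C^s\}}{\sqrt D}\bigg)^{L-l}\prod_{j=l}^{L-1}\Vert K_{\sigma_j}\Vert.
\]

\section{Lower bounds of Rademacher complexity}\label{sec:lower}
In this section, all the widths equal $d$, and $g$ is a fixed real function with
\begin{equation}
g(y)\ge3/4\ \mbox{ if }\Vert y\Vert\le1/4,\qquad g(y)\le1/4\ \mbox{ if }\Vert y\Vert\ge2.\label{eq:g}
\end{equation}
Both $\e^{-\Vert y\Vert^2}$ and $\e^{-\Vert y\Vert}$ satisfy \eqref{eq:g}.

\begin{theorem}[Third Main Theorem]\label{thm:lower}
Let $\sigma$ satisfy Assumptions~\ref{as:bilip} and \ref{as:var}, and suppose that $\sigma-\rho$ is bounded for a Leaky ReLU $\rho$ of slope $a\in(0,1)$. There are $c_0,c_1>0$, depending only on $\sigma$, with the following property. Let $d\ge5$, $r\ge1$, $L\ge c_1$, and $L\log(2r)\ge c_1\log d$, and let $[\underline\eta_j,\overline\eta_j]=[1/r,1]$ for all $j$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
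\item If $r=1$ and all the activations equal $\sigma$, then for every $n$,
\[
\sup_{\bx}\hat R_n(\bx,F_g)\ge c_0\min\{1,dL/\sqrt n\}.
\]
\item For general $r$, one can replace $\sigma$ in a single layer by a smooth $\sigma_*$, with $1/2\le\sigma_*'\le3/2$ and $\int|\sigma_*''|\le1$, so that for every $n$,
\[
\sup_{\bx}\hat R_n(\bx,F_g)\ge c_0\min\big\{1,dL\sqrt{\log(2r)/n}\big\}.
\]
\end{enumerate}
\end{theorem}

In both cases, $P\log(\kappa P(1+\tau))\le c_\sigma d^2L^2\log(2r)$. For $g$ in Example~\ref{ex:g}, Theorem~\ref{thm:log} and the trivial bound $\hat R_n\le1$ therefore match these lower bounds in $d$, $L$, $r$, and $n$ simultaneously. Since $\Finv(1,D)$ contains all the networks with orthogonal weights, we also obtain its exact order.

\begin{corollary}\label{cor:exact}
Let $\sigma$ be the Leaky ReLU or the smooth Leaky ReLU of Example~\ref{ex:act}, let $g(y)=\e^{-\Vert y\Vert}$, and fix $D\in(0,1]$. For $d\ge5$, $L\ge c_\sigma\log d$, and every $n$,
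\[
\sup_{\bx}\hat R_n(\bx,\Finv(1,D))=\Theta\big(\min\{1,dL/\sqrt n\}\big),
\]
with constants depending only on $\sigma$ and $D$.
\end{corollary}

Thus, orthogonal weights do not make the complexity independent of the width. In \eqref{eq:old}, this dependence is carried by $\Vert K_{\sigma_j}\Vert$. We finally show that Assumption~\ref{as:var} cannot be omitted from Theorem~\ref{thm:log}.

\begin{proposition}\label{prop:necessary}
There is a smooth $\sigma_1$, with $1/2\le\sigma_1'\le3/2$ and bounded derivatives of all positive orders, for which the following holds. Let $d,L\ge2$ and $r\ge1$, and let the other activations be the identity. Let $W_1$ be orthogonal and $[\underline\eta_j,\overline\eta_j]=[1/r,1]$ for $j\ge2$, so that $\kappa=3r^{L-1}$. Then, for every $n$,
\[
\sup_{\bx}\hat R_n\big(\bx,F_g\cap\Finv(1,1/r)\big)\ge c\min\{1,\sqrt{\kappa/n}\}.
\]
\end{proposition}

\begin{remark}
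Proposition~\ref{prop:necessary} shows that the exponent of $\kappa$ in Theorem~\ref{thm:sqrt} is optimal. Moreover, $K_{\sigma_1}$ is bounded for integer $s$ by the chain rule~\citep[Section 3.4]{hashimoto24}, and $\Lambda=r^{L/2}\Vert K_{\sigma_1}\Vert$ for $\Finv(1,1/r)$. For fixed $d$ and $r$, and $n\ge\kappa$, the bound \eqref{eq:old} is therefore attained up to a factor independent of $L$ and $n$.
\end{remark}

\section{Conclusion and discussion}
For elementwise bi-Lipschitz activations, the worst-case dependence of the complexity on conditioning is $\sqrt{\log\kappa}$ under finite variation and $\sqrt\kappa$ in general. For the smooth Leaky ReLU with well-conditioned weights, this replaces a bound exponential in $dL$ by the optimal order $dL/\sqrt n$.

Our results have limits. The theorem of \citet{hashimoto24} also allows non-elementwise activations and kernels other than Sobolev kernels, and \eqref{eq:old} can be smaller than our bound for nearly affine activations. We do not treat non-injective weights. The matching lower bound requires $L\log(2r)\gtrsim\log d$ and uses samples of large diameter. Determining the exact order for shallow, well-conditioned networks remains open.

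\clearpage
\appendix
\setcounter{proposition}{0}
\renewcommand{\theproposition}{\Alph{proposition}}
\section*{Appendix}
\section{Proofs}\label{ap:proofs}

\subsection{Localization}
We use the following standard maximal inequality.

\begin{lemma}\label{lem:max}
Let $Z_1,\ldots,Z_m$ each have the form $\sum_i\eps_iw_i$, where the $w_i$ lie in a separable real Hilbert space and $\sum_i\Vert w_i\Vert^2\le V^2$. Then, $\E\max_j\Vert Z_j\Vert^2\le4V^2\log(2m)$.
\end{lemma}
\begin{proof}
For a scalar Rademacher sum $S$ of variance one and an independent standard Gaussian $G$, we have $\E\e^{S^2/4}=\E\e^{GS/\sqrt2}\le\E\e^{G^2/4}=\sqrt2$. Expanding $Z_j$ in an orthonormal basis writes $\Vert Z_j\Vert^2/V^2$ as a convex combination of zero and squares of such sums. Hence, $\E\exp(\Vert Z_j\Vert^2/(4V^2))\le\sqrt2$. Sum over $j$ and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
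{\em Step 1: Reduction to the Gaussian kernel.}
Inserting $(1+\Vert\omega\Vert^2)^{-s}=\Gamma(s)^{-1}\int_0^\infty u^{s-1}\e^{-u-u\Vert\omega\Vert^2}\dd u$ in the definition of $k$ gives
\[
k(y)=\frac{\pi^{d_L/2}}{\Gamma(s)}\int_0^\infty u^{s-d_L/2-1}\e^{-u}\e^{-\Vert y\Vert^2/(4u)}\dd u.
\]
Since $s>d_L/2$, we have $k(y)=B^2\int\e^{-\Vert ty\Vert^2/2}\mu(\dd t)$ for a probability measure $\mu$ on $(0,\infty)$. Also, $\Vert v_\Phi\Vert_H^2=\sum_{i,j}\eps_i\eps_jk(\Phi(x_i)-\Phi(x_j))$. For every $t>0$, the pair $(t\G,t\lambda)$ satisfies the hypotheses with the same $N$. Moving the supremum inside the integral, we see that it suffices to prove
\begin{equation}
\E\sup_{\Phi\in\G}\sum_{i,j}\eps_i\eps_j\e^{-\Vert\Phi(x_i)-\Phi(x_j)\Vert^2/2}\le cnJ^2.\label{eq:gauss}
\end{equation}

{\em Step 2: Domination by a compactly supported kernel.}
Put $h=\pi\sqrt{d_L}/2$. Let $\psi(y)=\prod_ih^{-1/2}\cos(\pi y_i/(2h))$ on $[-h,h]^{d_L}$, and let $\psi=0$ elsewhere. Then, $\Vert\psi\Vert_{L^2}=1$ and $\Vert\partial_i\psi\Vert_{L^2}^2=1/d_L$. Let $\xi$ have the density $(2\pi)^{-d_L}|\hat\psi|^2$. Its coordinates are independent and symmetric, with variance $1/d_L$. Its characteristic function is $\int\psi(z)\psi(z+y)\dd z$. This vanishes if $\max_i|y_i|\ge2h$, and hence if $\Vert y\Vert\ge\pi d_L$.

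Let $\omega$ be an independent standard Gaussian vector with density $q$, and put $\zeta=\omega+\xi$. By Jensen's inequality, the density of $\zeta$ at $z$ is
\[
\E q(z-\xi)=q(z)\,\E\e^{z\cdot\xi-\Vert\xi\Vert^2/2}\ge\e^{-1/2}q(z).
\]
Regard $\phi(y)=(\cos(\zeta\cdot y),\sin(\zeta\cdot y))$ as an element of the Hilbert space of square-integrable $\R^2$-valued functions of $\zeta$. For any points $y_i$ and any signs,
\begin{equation}
\sum_{i,j}\eps_i\eps_j\e^{-\Vert y_i-y_j\Vert^2/2}
=\E_\omega\Big|\sum_i\eps_i\e^{\ii\omega\cdot y_i}\Big|^2
\le\e^{1/2}\Big\Vert\sum_i\eps_i\phi(y_i)\Big\Vert^2.\label{eq:dominate}
\end{equation}
The inner product $\langle\phi(y),\phi(y')\rangle$ is the characteristic function of $\zeta$ at $y-y'$. In particular, it vanishes if $\Vert y-y'\Vert\ge\pi d_L$. Since $\zeta$ has covariance $(1+1/d_L)I$, we also have
\begin{equation}
\Vert\phi(y)\Vert=1,\qquad\Vert\phi(y)-\phi(y')\Vert\le\sqrt2\Vert y-y'\Vert.\label{eq:feature}
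\end{equation}

{\em Step 3: Splitting the sample.}
We use a shifted grid, as in \citet{hochbaum85}. Put $\Delta=\pi d_L/\lambda$ and $\ell=2d_0\Delta$, and let $U$ be uniform on $[0,\ell)^{d_0}$. Consider the cells
\[
U+\ell m+[0,\ell-\Delta]^{d_0},\qquad m\in\mathbb Z^{d_0}.
\]
Each point is covered with the same probability $p=(1-1/(2d_0))^{d_0}\ge1/2$. Let $\mathcal I_U$ be the family of nonempty sets of sample indices determined by the cells. Then,
\[
\sum_i\eps_i\phi(\Phi(x_i))=p^{-1}\E_U\sum_{I\in\mathcal I_U}\sum_{i\in I}\eps_i\phi(\Phi(x_i)).
\]
Distinct cells are at distance at least $\Delta$, so their images under any $\Phi\in\G$ are at distance at least $\pi d_L$. The inner sums are therefore orthogonal. Jensen's inequality yields
\begin{equation}
\E\sup_\Phi\Big\Vert\sum_i\eps_i\phi(\Phi(x_i))\Big\Vert^2
\le4\,\E_U\sum_{I\in\mathcal I_U}\E_\eps\sup_\Phi\Big\Vert\sum_{i\in I}\eps_i\phi(\Phi(x_i))\Big\Vert^2.\label{eq:cells}
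\end{equation}

{\em Step 4: Chaining in one cell} \citep{dudley67}.
Fix $I\in\mathcal I_U$ and a point $x_0$ in its cell. The cell has diameter at most $R=\ell\sqrt{d_0}=Q/\lambda$. By translation invariance, the sum over $I$ in \eqref{eq:cells} has the same norm as
\[
S(\Phi)=\sum_{i\in I}\eps_i\phi(\Phi(x_i)-\Phi(x_0)).
\]
For $l\ge0$, take a partition satisfying \eqref{eq:local} with $\delta=2^{-l}/Q$, so that $\delta\lambda R=2^{-l}$. It has at most $N_l=N(2^{-l}/Q)$ parts. Fix a representative of each part, and let $\pi_l\Phi$ represent the part containing $\Phi$. By \eqref{eq:feature},
\[
S(\Phi)=S(\pi_0\Phi)+\sum_{l\ge1}\big(S(\pi_l\Phi)-S(\pi_{l-1}\Phi)\big).
\]
The first term ranges over at most $N_0$ Rademacher sums with $V^2=|I|$. The $l$th difference ranges over at most $N_l^2$ sums with $V^2=18\cdot4^{-l}|I|$. Lemma~\ref{lem:max} and Minkowski's inequality give $\E\sup_\Phi\Vert S(\Phi)\Vert^2\le c|I|J^2$. Since $\sum_I|I|\le n$, the inequalities \eqref{eq:dominate} and \eqref{eq:cells} imply \eqref{eq:gauss}.
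\end{proof}

\subsection{Upper bounds}
For a scalar function $\sigma$, write $\sigma^z(u)=\sigma(z+u)-\sigma(z)$. For vectors $z$ and $u$, this is understood elementwise.

\begin{lemma}\label{lem:translate}
Let $\sigma$ be $\beta$-Lipschitz, $R>0$, and $\vartheta\in(0,1]$. There is a partition of $\R$ into at most $\e^{7/\vartheta}$ parts such that $\sup_{|u|\le R}|\sigma^z(u)-\sigma^{z'}(u)|\le\vartheta\beta R$ whenever $z,z'$ are in the same part. If $|\sigma''|(\R)\le\tau\beta$, then $1+2\tau/\vartheta$ parts suffice.
\end{lemma}
\begin{proof}
The first claim is the classical covering of Lipschitz functions. Let $m=\lceil2/\vartheta\rceil\le3/\vartheta$, and classify $z$ by the integers $\lfloor m\sigma^z(iR/m)/(\beta R)\rfloor$ for $|i|\le m$. The integer at $i=0$ is zero, and neighboring integers differ by at most one. There are thus at most $3^{2m}\le\e^{7/\vartheta}$ classes. Two functions in one class differ by at most $\beta R/m$ on the grid, and by at most $2\beta R/m$ on $[-R,R]$.

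For the second claim, put $A(z)=\int_{-\infty}^z|\sigma''|([t-R,t+R])\dd t$. By Fubini's theorem, $0\le A\le2R\tau\beta$. For $z<z'$ and $|u|\le R$,
\[
|\sigma^{z'}(u)-\sigma^z(u)|=\bigg|\int_z^{z'}(\sigma'(t+u)-\sigma'(t))\dd t\bigg|\le A(z')-A(z).
\]
Classifying $z$ by $\lfloor A(z)/(\vartheta\beta R)\rfloor$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Fix $x_0$ and $R$. Put $R_0=R$ and $R_j=\beta_j\overline\eta_jR_{j-1}$. For each $\Phi\in\G$, fix parameters realizing it, and let $z_j$ be the argument of $\sigma_j$ on the input $x_0$. For $\Vert x-x_0\Vert\le R$, define
\[
u_0=x-x_0,\qquad u_j=\sigma_j^{z_j}(W_ju_{j-1}).
\]
Then, $\Vert u_j\Vert\le R_j$ and $\Phi(x)-\Phi(x_0)=W_Lu_{L-1}$.

By the volumetric covering bound, the matrices of norm at most $\overline\eta_j$ split into at most $(5/\theta)^{d_jd_{j-1}}$ parts of diameter at most $\theta\overline\eta_j$. Classify $\Phi$ by the part containing each $W_j$. Classify it further by the part containing each coordinate of $z_j$ in Lemma~\ref{lem:translate}, with radius $\overline\eta_jR_{j-1}$ and $\vartheta=\theta/\sqrt d$. There are at most $\min\{Ld,P\}$ such coordinates, so the number of classes is at most the stated $N(\delta)$ in both cases.

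For two networks in the same class, the triangle inequality gives
\begin{align*}
\Vert u_j-u_j'\Vert&\le\beta_j\Vert W_ju_{j-1}-W_j'u_{j-1}'\Vert+\theta R_j\\
&\le\beta_j\overline\eta_j\Vert u_{j-1}-u_{j-1}'\Vert+2\theta R_j.
\end{align*}
By induction, $\Vert u_j-u_j'\Vert\le2j\theta R_j$. Therefore,
\[
\Vert W_Lu_{L-1}-W_L'u_{L-1}'\Vert\le2L\theta\overline\eta_LR_{L-1}=2L\theta\kappa\lambda R=\delta\lambda R,
\]
which is \eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:log} and \ref{thm:sqrt}]
By \eqref{eq:dual} and Proposition~\ref{prop:local}, the complexity is at most $cBMJ/\sqrt n$. For $\delta=2^{-l}/Q$, the parameter in Lemma~\ref{lem:cover} satisfies $1/\theta\le4\pi2^lL\kappa d^{5/2}$.

Under both assumptions, the inequalities $d,L\le P$ and $P\ge2$ give
\[
\log(2N(2^{-l}/Q))\le cP\big(l+\log(\kappa P(1+\tau))\big).
\]
Hence, $J\le c\sqrt{P\log(\kappa P(1+\tau))}$. Under Assumption~\ref{as:bilip} alone, $P\le2d^2L$ gives $\log(2N(2^{-l}/Q))\le c2^ld^4L^2\kappa$. Hence, $J\le cd^2L\sqrt\kappa\sum_{l\ge0}2^{-l/2}$.
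\end{proof}

\subsection{Comparison with the product of operator norms}
\begin{proof}[Proof of Lemma~\ref{lem:Ksigma}]
We may assume that $K_\sigma$ is bounded. Let $\alpha$ and $\beta$ be the essential infimum and supremum of $|\sigma'|$. Since $\sigma$ is monotone and non-affine, $0<\alpha<\beta$. For any $\psi\in H$, $x\in\R^d$, and $t>0$,
\begin{equation}
\Vert\psi(t(\cdot-x))\Vert_H^2=\frac{t^{-d}}{(2\pi)^{2d}}\int|\hat\psi(\omega)|^2(1+t^2\Vert\omega\Vert^2)^s\dd\omega.\label{eq:scale}
\end{equation}
Fix a nonzero $\psi\in C_c^\infty(\R^d)$.

Suppose first that $\beta<1$. A change of variables gives
\[
\Vert h\circ\sigma\Vert_H^2\ge(2\pi)^{-d}\Vert h\circ\sigma\Vert_{L^2}^2\ge\beta^{-d}(2\pi)^{-d}\Vert h\Vert_{L^2}^2.
\]
Take $h=\psi(t\,\cdot)$ and let $t\to0$. By \eqref{eq:scale}, $(2\pi)^{-d}\Vert h\Vert_{L^2}^2/\Vert h\Vert_H^2\to1$. Thus, $\Vert K_\sigma\Vert\ge\beta^{-d/2}$.

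Suppose next that $\beta\ge1$. Let $\sigma$ be differentiable at $x\in\R^d$, with diagonal Jacobian $A$. The functions $\psi_t(u)=\psi(t(\sigma(x+u/t)-\sigma(x)))$ are uniformly bounded and supported in a common ball. They converge pointwise to $\psi\circ A$ as $t\to\infty$, so their Fourier transforms converge pointwise as well. The operator $K_\sigma$ maps $\psi(t(\cdot-\sigma(x)))$ to $\psi_t(t(\cdot-x))$. By \eqref{eq:scale}, Fatou's lemma, and a change of variables,
\[
\frac1{|\det A|}\int|\hat\psi(\omega)|^2\Vert A\omega\Vert^{2s}\dd\omega
\le\Vert K_\sigma\Vert^2\int|\hat\psi(\omega)|^2\Vert\omega\Vert^{2s}\dd\omega.
\]
Replace $\psi(y)$ by $\e^{\ii my_1}\psi(y)$ and let $m\to\infty$. This gives $\Vert K_\sigma\Vert^2\ge|A_{11}|^{2s}/|\det A|$. Choose the coordinates of $x$ so that $|A_{11}|\to\beta$ and $|A_{ii}|\to\alpha$ for $i\ge2$. Then,
\[
\Vert K_\sigma\Vert^2\ge\beta^{2s-d}(\beta/\alpha)^{d-1}\ge(\beta/\alpha)^{d/2},
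\]
which proves the lemma.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Lambda}]
Put $r=C^d/D\ge1$. Since $\max\{1,C^s\}\ge C^{d/2}$, Lemma~\ref{lem:Ksigma} gives $\log\Lambda\ge(L/2)\log r+c_\sigma dL$. Hence, $P\le2d^2L\le c_\sigma(\log\Lambda)^2/L$, and the sum in parentheses in Corollary~\ref{cor:inj} is at most $c_\sigma\log\Lambda$.
\end{proof}

\subsection{Lower bounds}
We say that a set of maps {\em shatters} the points $(x_\iota)_{\iota\in I}$ if, for every $y\in\{0,1\}^I$, one of its members $\Phi$ satisfies $\Vert\Phi(x_\iota)\Vert\le1/4$ when $y_\iota=0$ and $\Vert\Phi(x_\iota)\Vert\ge2$ when $y_\iota=1$.

\begin{lemma}\label{lem:shatter}
If a set of maps $\G'$ shatters $n_0$ points and $g$ satisfies \eqref{eq:g}, then $\sup_{\bx}\hat R_n(\bx,g\circ\G')\ge c\min\{1,\sqrt{n_0/n}\}$.
\end{lemma}
\begin{proof}
Form a sample from $m=\min\{n,n_0\}$ of the points, each repeated at least $\lfloor n/m\rfloor\ge n/(2m)$ times. Let $S_\iota$ be the sum of the signs attached to $x_\iota$. Subtracting $1/2$ from $g$ does not change the complexity. Choosing $y_\iota=1$ exactly when $S_\iota<0$ shows that the complexity is at least $\sum_\iota\E|S_\iota|/(4n)$. By Khintchine's inequality, this is at least $c\sqrt{m/n}$.
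\end{proof}

We next build some basic operations from orthogonal weights and the Leaky ReLU $\rho$ of slope $a$. A {\em chain of length $\ell$} is a map $A_\ell\circ\rho\circ\cdots\circ\rho\circ A_0$, where the $A_i$ are affine isometries of $\R^d$. A map $\Gamma$ has {\em cost $\ell$} if, on each finite set, $a^\ell\Gamma$ agrees with some chain of length $2\ell$. If $\Psi$ is a chain and $t>0$, then $t\Psi(\cdot/t)$ is a chain of the same length, by the homogeneity of $\rho$. Consequently, costs add under composition. Isometries have cost $0$.

\begin{lemma}\label{lem:ops}
There is an integer $\ell_0\ge1$, depending only on $a$, such that each of the following operations has cost $\ell_0$:
\[
v\leftarrow v+Vu,\qquad v\leftarrow v+V(u-b)_+,\qquad(z_1,z_2)\leftarrow(4z_1,z_2/4).
\]
Here, $u$ and $v$ are disjoint groups of coordinates, $\Vert V\Vert\le2$, $b$ is any vector, and $z_1,z_2$ are two coordinates. All other coordinates are unchanged.
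\end{lemma}
\begin{proof}
On a finite set, large shifts place a coordinate in either linear piece of $\rho$. Thus, a chain of length one can act on each coordinate by any of
\[
t\mapsto t,\qquad t\mapsto at,\qquad t\mapsto\rho(t),\qquad t\mapsto-\rho(-t)=a\rho^{-1}(t),
\]
chosen separately for each coordinate. It follows that applying $\rho$ or $\rho^{-1}$ to a group of coordinates has cost $1$. The identity also has cost $1$, so a cost can always be increased.

Let $O_\vartheta$ be the planar rotation by $\vartheta$. The matrix $\operatorname{diag}(1,a)O_\vartheta\operatorname{diag}(1,a)$ has determinant $a^2$. Its norm is $1$ at $\vartheta=0$ and $a$ at $\vartheta=\pi/2$. By continuity, its singular values can be made $a\mu$ and $a/\mu$ for any $\mu\in[1,1/a]$. Apply this construction to disjoint pairs of coordinates, and multiply the remaining coordinates by $a$. By the singular value decomposition, every matrix with singular values
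\[
\mu_1,\mu_1^{-1},\ldots,\mu_p,\mu_p^{-1},1,\ldots,1
\]
has cost $1$ if $1\le\mu_i\le1/a$. Taking an $\ell$th root of the diagonal factor shows that it has cost $\ell$ if $1\le\mu_i\le a^{-\ell}$. This covers the third operation.

The singular value decomposition of $V$ reduces $v\leftarrow v+Vu$ to a direct sum of planar shears and an identity. Its singular values therefore have the above form, with $\mu_i\le1+\Vert V\Vert$. This covers the first operation. For the second, put $V'=V/(1-a)$ and perform, in order,
\begin{gather*}
u\leftarrow u-b,\qquad v\leftarrow v-aV'u,\qquad u\leftarrow\rho(u),\\
v\leftarrow v+V'u,\qquad u\leftarrow\rho^{-1}(u),\qquad u\leftarrow u+b.
\end{gather*}
Since $\rho(t)-at=(1-a)t_+$, this is the required map. Its cost is bounded in terms of $a$.
\end{proof}

For the remaining proofs, fix a smooth $\chi_0:\R\to[0,1]$ that is supported in $[1/6,1/2]$ and equals $1$ on $[1/5,2/5]$.

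\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We store $N$ labels in each of $m^2T$ matrix entries, retrieve the requested label, and then contract all the other coordinates. Put
\[
m=\lfloor(d-3)/2\rfloor\ge d/6,\quad T=\lfloor L/(52\ell_0)\rfloor,\quad\gamma=m^{-3/2},\quad\delta=a/r.
\]
Let $N=T$ in case (a) and $N=\lfloor(L/6)\log_{16}(1/\delta)\rfloor$ in case (b). We have $\log(1/\delta)\ge c_\sigma\log(2r)$. Thus, for sufficiently large $c_1$, both $T$ and $N$ are positive and $m^2TN\ge c_\sigma d^2L^2\log(2r)$. By Lemma~\ref{lem:shatter}, it suffices to shatter points indexed by $I=[m]\times[m]\times[T]\times[N]$.

\smallskip
{\em Step 1: Storing the labels.}
Write the coordinates as $(u,v,z_1,z_2,z_3)\in\R^m\times\R^m\times\R^3$, with one unused coordinate, initially zero, if $d$ is even. Let $e_i$ be the standard basis vectors of $\R^m$, and let $\mathbf1$ be their sum. For $\iota=(i,j,l,k)\in I$, set
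\[
\xi_\iota=\big((2l-1+4^{k-N})e_i,\ e_j-\mathbf1,\ 0,\ 0,\ 0\big).
\]
Given $y\in\{0,1\}^I$, put $\theta_{ijl}=\sum_{k=1}^Ny_{(i,j,l,k)}4^{-k}\in[0,1/3]$. Let $V_l$ have $(j,i)$ entry $\theta_{ijl}/m$, so that $\Vert V_l\Vert\le1/3$. Let
\[
\triangle(t)=(1-|t|)_+=(t+1)_+-2t_++(t-1)_+.
\]
Perform $v\leftarrow v+V_p\triangle(u-2p\mathbf1)$ for $p=1,\ldots,T$. On the input $\xi_\iota$, the vector $\triangle(u-2p\mathbf1)$ equals $4^{k-N}e_i$ if $p=l$ and vanishes otherwise. Therefore, $v_j$ becomes $t_\iota/m$, where
\[
t_\iota=4^{k-N}\theta_{ijl},
\]
and the other coordinates of $v$ lie in $[-1,0)$. The operation $z_1\leftarrow z_1+m^{-1/2}\mathbf1^\top v_+$ now gives $z_1=\gamma t_\iota$. We have used $3T+1$ operations from Lemma~\ref{lem:ops}. By construction,
\begin{equation}
t_\iota=\sum_{p\ge1}\nu_p4^{-p}\quad\mbox{with }\nu_p\in\{0,1\}\mbox{ and }\nu_N=y_\iota.\label{eq:digits}
\end{equation}

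\smallskip
{\em Step 2: Reading the label in case (a).}
Let $h(t)=2(t-\gamma/2)_+-2(t-\gamma)_+$. It equals $0$ for $t\le\gamma/2$ and $\gamma$ for $t\ge\gamma$. Repeat the following round $N$ times:
\begin{gather*}
(z_1,z_2)\leftarrow(4z_1,z_2/4),\qquad z_3\leftarrow z_3+h(z_1),\\
z_1\leftarrow z_1-z_3,\qquad z_2\leftarrow z_2+z_3,\qquad z_3\leftarrow z_3-h(z_2).
\end{gather*}
We claim that after round $p$,
\[
z_1=\gamma\sum_{q>p}\nu_q4^{p-q},\qquad z_2/\gamma\in\nu_p+[0,1/3],\qquad z_3=0.
\]
Indeed, by induction, the first operation of round $p$ gives $z_1/\gamma\in\nu_p+[0,1/3]$ and $z_2/\gamma\in[0,1/3]$. The second sets $z_3=\gamma\nu_p$. The next two move this digit from $z_1$ to $z_2$. The last reads it from $z_2$ and resets $z_3$. After $N$ rounds, $z_3\leftarrow z_3+h(z_2)$ gives $z_3=\gamma y_\iota$. Steps 1 and 2 together use $3T+7N+3\le13T$ operations from Lemma~\ref{lem:ops}.

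\smallskip
{\em Step 3: Passing from $\rho$ to $\sigma$.}
Let $\Gamma_y$ be the map given by Steps 1 and 2 in case (a), and by Step 1 alone in case (b). It has a cost $\ell$ independent of $y$, with $2\ell\le L/2$ in case (a) and $2\ell+1\le L/2$ in case (b). In both cases,
\[
\Vert\Gamma_y(\xi_\iota)\Vert\le2T+\sqrt m+3\le dL.
\]
Put $\Delta=(1+\Vert\sigma-\rho\Vert_\infty)dL$. Let $j_0$ be the least positive integer with $\delta^{j_0}\Delta\le1/10$, and set $A=3\delta^{-j_0}$. Then, $30\Delta\le A\le30\Delta/\delta$. With $c_2=\max\{1,\int|\chi_0''|\}$, define
\[
Y=A\ \mbox{ in case (a)},\qquad Y=c_216^NA\ \mbox{ in case (b)}.
\]
The points to be shattered are $x_\iota=Y\gamma^{-1}a^{-\ell}\xi_\iota$. They do not depend on $y$.

By homogeneity, a chain of length $2\ell$ maps each $x_\iota$ to $(Y/\gamma)\Gamma_y(\xi_\iota)$, whose norm is at most $d^3LY$. Replace every $\rho$ in this chain by $\sigma$. Since
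\[
\Vert\sigma(x)-\rho(x')\Vert\le\sqrt d\,\Vert\sigma-\rho\Vert_\infty+\Vert x-x'\Vert,
\]
the output changes by at most $\Delta$. In case (a), we have thus used at most $L/2$ activation layers to map each $x_\iota$ to a point $w$ satisfying
\begin{equation}
|z_3-Ay_\iota|\le\Delta,\qquad\Vert w\Vert\le2d^3LY.\label{eq:halfway}
\end{equation}

\smallskip
{\em Step 4: Reading the label in case (b).}
Define $\sigma_*(t)=t+\varphi(t)$, where
\[
\varphi(t)=\sqrt2A\,\chi\big(\sqrt2\,4^{N-1}t/Y\big),\qquad\chi(t)=\sum_{p=0}^{4^{N-1}-1}\chi_0(t-p).
\]
This function does not depend on $y$. We have $\int|\varphi''|=2\cdot16^{N-1}(A/Y)\int|\chi_0''|\le1$. Since $\varphi$ has compact support, this also gives $|\varphi'|\le1/2$.

After Step 3, $|z_1-Yt_\iota|\le\Delta$ and $|z_3|\le\Delta$. Change the coordinates $(z_1,z_3)$ orthogonally to $(z_1+z_3,z_1-z_3)/\sqrt2$. Shift every coordinate other than $(z_1+z_3)/\sqrt2$ outside the support of $\varphi$. Apply $\sigma_*$, and undo the shifts and the change of coordinates. The effect is to add
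\[
A\chi\big(4^{N-1}(z_1+z_3)/Y\big)
\]
to both $z_1$ and $z_3$. The argument of $\chi$ differs from $4^{N-1}t_\iota$ by at most $2\cdot4^{N-1}\Delta/Y\le1/20$. By \eqref{eq:digits}, $4^{N-1}t_\iota\in p+y_\iota/4+[0,1/12]$ for an integer $0\le p<4^{N-1}$. Hence, the value of $\chi$ is exactly $y_\iota$. We have again reached \eqref{eq:halfway} with at most $L/2$ activation layers.

\smallskip
{\em Step 5: Contracting the other coordinates.}
At least $L/2-1\ge L/3$ activation layers remain. In both cases, $Y\le30c_2\Delta\delta^{-1-L/6}$. Thus,
\begin{equation}
2d^3LY\delta^{L/3}\le c_\sigma d^4L^2\delta^{L/6-1}\le1/10,\label{eq:contract}
\end{equation}
where the last inequality holds for sufficiently large $c_1$, because $L\ge c_1$ and $L\log(2r)\ge c_1\log d$. Since $Y\ge3\delta^{-j_0}$, \eqref{eq:contract} also implies $j_0\le L/3$.

The derivative $\sigma'$ has finite variation and therefore has limits at $\pm\infty$. Since $\sigma-\rho$ is bounded, these limits are $1$ and $a$. Hence, $\sigma(t+z)-\sigma(z)$ tends to $t$ as $z\to\infty$ and to $at$ as $z\to-\infty$, uniformly for bounded $t$. Using large biases and diagonal weights with entries in $\{1,1/r\}$, each remaining layer can thus multiply each coordinate by either $1$ or $\delta$, with arbitrarily small error on our finite set.

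Multiply $z_3$ by $\delta$ in exactly $j_0$ layers, and multiply the other coordinates by $\delta$ in all the remaining layers. By \eqref{eq:halfway} and \eqref{eq:contract}, up to an arbitrarily small error, the final $z_3$ is within $1/10$ of $3y_\iota$, and the other coordinates have norm at most $1/10$. The output therefore has norm at most $1/4$ if $y_\iota=0$ and at least $2$ if $y_\iota=1$. After merging consecutive affine maps, every weight has singular values in $\{1,1/r\}$. Thus, $\G$ shatters the points $x_\iota$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
The lower bound is Theorem~\ref{thm:lower}(a). For the upper bound, use Corollary~\ref{cor:inj} with $s=(d+1)/2$, so that $B\Vert g\Vert_H=1$. We have $P\le2d^2L$, and the sum in parentheses is $O(L)$ because $\log d=O(L)$. Finally, $|g|\le1$ gives $\hat R_n\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
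Let $(w_p)_{p\ge1}$ be a binary sequence containing every finite binary word. Define
\[
\sigma_1(t)=t+3\sqrt2\sum_{p\ge1}w_p\chi_0(t/h-p+1/4),
\]
where $h$ is an absolute constant large enough that $|\sigma_1'-1|\le1/2$. The summands have disjoint supports, so all derivatives of positive order are bounded. Moreover, $\sigma_1(hp)=hp+3\sqrt2w_p$, and $\sigma_1(t)=t$ for $t\le0$.

Let $n_0=\lfloor r^{L-1}/(6h)\rfloor$ and $x_i=(hi,hi,0,\ldots,0)$ for $i\in[n_0]$. Given labels $y_i$, choose $p_0\ge0$ such that $w_{p_0+i}=y_i$ for all $i$. Take $W_1=I$, shift the first coordinate by $hp_0$, and shift the others into $(-\infty,0]$. After applying $\sigma_1$ and undoing the shifts, $x_i$ becomes $(hi+3\sqrt2y_i,hi,0,\ldots,0)$. An orthogonal map takes these points to $(\sqrt2hi+3y_i,3y_i,0,\ldots,0)$.

Apply $\operatorname{diag}(1/r,1,\ldots,1)$ in each of the remaining $L-1$ layers, absorbing the orthogonal map into $W_2$. The output has norm at most $\sqrt2/6<1/4$ if $y_i=0$ and at least $3$ if $y_i=1$. Every weight has norm $1$ and determinant of modulus at least $1/r$, so these networks belong to $F_g\cap\Finv(1,1/r)$. They shatter $n_0$ points. A single point can always be shattered by the last bias, and $\max\{1,n_0\}\ge c\kappa$. Lemma~\ref{lem:shatter} completes the proof.
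\end{proof}

\end{document}
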